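# Sharp computational thresholds for variable selection with single-layer and two-layer overlapping groups under orthogonal design

Claude

*Autonomous unpublished manuscript*

**Abstract**

Prior knowledge of groups should allow weaker effects to be selected. We determine how much weaker when the groups overlap and the procedure must run in polynomial time. The setting is Gaussian regression with orthogonal design, known variance, $p$ features and at most $p$ groups. The nonzero coefficients fill a union of at most $g=p^\theta$ groups, $0<\theta<1$, and all guarantees are worst case. For any pattern of overlap, a one-pass procedure recovers the support once the standardized coefficients exceed $\sqrt{2\log p}+\sqrt{2\log g}$ to leading order. We then consider separated structures, in which the active groups are identifiable with a margin of $d$ features each, $\log p\ll d=p^{o(1)}$. Here exhaustive search succeeds even with coefficients tending to zero. Assume $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. With two layers and a sparsity budget in each pathway, no polynomial-time procedure improves the leading constant above. With a single layer, the polynomial-time threshold is $\sqrt{2\log p}+\sqrt{2\log\min(g,p/g)}$. On the hard instances, the posterior median of the Bayesian indicator model is selection consistent, provided that groups enter whole and the slab variance lies in a stated range. Its support therefore cannot be computed in polynomial time.

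**Keywords:** Bayesian variable selection; computational lower bound; exact recovery; multi-layer group structure; overlapping groups.

## 1 Introduction

A selection method is judged in large part by the smallest effect that it can reliably find. Under orthogonal design and without groups, this quantity is known. Exact recovery of a support $S$ among $p$ features requires standardized coefficients of about $\sqrt{2\log(p-|S|)}+\sqrt{2\log|S|}$, and coordinatewise thresholding attains the bound (Butucea et al., 2018). Butucea et al. (2023) and Liu et al. (2025) gave necessary and sufficient conditions for disjoint groups, and Xu and Ghosh (2015) proved selection consistency of a group spike-and-slab posterior median. For overlapping groups, Obozinski et al. (2011) gave conditions for recovery by the latent group lasso, and Jain et al. (2016) bounded the estimation error of a greedy method. Zhu et al. (2019) introduced indicator models with a single layer (SOG) or multiple layers (MOG) of overlapping groups, such as features within genes within pathways. Their Theorems 1 and 2 state that the posterior median is selection consistent under orthogonal design, for fixed dimension and fixed coefficients.

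In that regime, thresholding without any groups is also consistent. To show a benefit from the groups, the theorems must be extended to growing $p$ and shrinking coefficients, and we ask how far such an extension can go. Computation is part of the question. Zhu et al. motivate their model by the difficulty of optimizing penalties for layered overlapping groups, and they name slow mixing of their sampler as a problem for future work.

We give matching upper and lower bounds for supports that are unions of groups. The upper bound replaces $|S|$ in the classical threshold by the number $g$ of active groups, whatever their sizes and overlaps. The lower bounds assume $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. They hold on structures so well separated that exhaustive search needs almost no signal, and they distinguish one layer from two. For margins $d=p^{o(1)}$ and a single layer, separation lowers the polynomial-time threshold exactly when $\theta>1/2$. With a second layer of pathway budgets, it never does.

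Section 2 describes the setting, the thresholds and the selector. Sections 3 and 4 prove the upper and lower bounds. Section 5 applies the construction to the SOG and MOG posteriors, and Section 6 discusses what remains open.

## 2 Methods

### 2.1 Review of the indicator model

Let $Y\sim N(X\beta,\sigma^2I)$, with $X^TX=nI$ and $\sigma$ known. The sufficient statistic is

$$z=\frac{X^TY}{\sigma\sqrt n}=\eta+\xi,\qquad \eta=\frac{\sqrt n\,\beta}{\sigma},\qquad \xi\sim N(0,I_p).$$

Let $G_1,\ldots,G_m\subseteq\{1,\ldots,p\}$ be the level-1 groups. For a collection $A\subseteq\{1,\ldots,m\}$, write $S(A)=\bigcup_{k\in A}G_k$, and let $\nu_j(A)$ be the number of groups in $A$ that contain feature $j$.

In SOG, groups are active independently with probability $\pi^{(1)}$. In MOG, pathways are active independently with probability $\pi^{(2)}$, and groups inside an active pathway with probability $\pi^{(1)}$. An active group adds an independent $N(0,s^2)$ effect to each of its features with probability $\pi^{(0)}$.

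We need these priors only in Section 5, where $\pi^{(0)}=1$ and pathways share no groups. Given the active collection $A$, the coordinates are then independent, with

$$\eta_j\sim N(0,\nu_j(A)\tau),\qquad z_j\sim N(0,1+\nu_j(A)\tau),\qquad \tau=ns^2/\sigma^2. \tag{1}$$

### 2.2 Single-layer and two-layer structures

A *single-layer structure* consists of $m\le p$ groups. A collection $A$ is *admissible* if $|A|\le g$.

A *two-layer structure* also has at most $p$ pathways $P_l\subseteq\{1,\ldots,m\}$, each with a budget $g_l$. A collection $A$ is admissible if $|A|\le g$ and $A=\bigcup_lA_l$ for some $A_l\subseteq P_l$ with $|A_l|\le g_l$. The budgets play the role of the pathway-specific sparsity levels in MOG. A single layer is the case of one pathway with budget $g$.

A structure is *$d$-separated* if

$$|S(A)\triangle S(A')|\ge d\,|A\triangle A'|\qquad\text{for all admissible }A,A'.$$

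Disjoint groups of size at least $d$ have this property. It is an error-tolerant form of the separability used in group testing (Kautz and Singleton, 1964).

We let $p\to\infty$ with

$$g=\lceil p^\theta\rceil,\qquad \frac d{\log p}\to\infty,\qquad \frac{\log d}{\log p}\to\delta,\qquad \theta>0,\qquad \theta+\delta<1. \tag{2}$$

The last condition is mild, since separation forces $d|A|\le p$ for every admissible $A$.

A *selector* maps the structure and $z$ to a set $\hat S$, which need not be a union of groups. Put $\mu=\rho\sqrt{2\log p}$. A selector is *consistent at level $\rho$* on a class of structures if $P(\hat S\ne S(A))\to0$ uniformly over the class, over admissible $A$, and over $\eta$ with support $S(A)$ and nonzero entries of magnitude at least $\mu$. The *threshold* is the infimum of the levels at which a consistent selector exists.

A selector is *efficient* if Boolean circuits of size polynomial in $p$ compute it from the structure, random bits and polynomially many binary digits of $z$. This includes every randomized polynomial-time algorithm.

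**Table 1: Thresholds for $\rho$ under (2).** The lower bounds marked † assume $\mathrm{NP}\not\subseteq\mathrm{P/poly}$.

| Class of structures | All selectors | Efficient selectors |
|---|---|---|
| Arbitrary, one or two layers | $1+\sqrt\theta$ | $1+\sqrt\theta$ |
| $d$-separated, two layers | $0$ | $1+\sqrt\theta$ † |
| $d$-separated, one layer, with $\delta=0$ or $2\theta+\delta\le1$ | $0$ | $1+\sqrt{\min(\theta,1-\theta)}$ † |

The second row can exceed the third because budgets reduce the number of admissible collections, so that more systems of groups count as separated.

### 2.3 A sequential selector

The selector visits each feature once. It predicts the status of the feature by the Winnow rule of Littlestone (1988), and the prediction decides which of two thresholds is applied to $z_j$.

The input is a level $\alpha\in(0,1)$ and any list of sets of features $G_1,\ldots,G_M$. The list may contain groups from any number of layers. Define

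$$\lambda(x)=\sqrt{2\log\{x(1+\log p)/\alpha\}}.$$

Start with weights $w_1=\cdots=w_M=1$ and a counter $r=1$. For $j=1,\ldots,p$:

1. Predict "nonzero" if $\sum_{k:j\in G_k}w_k\ge M$, and "zero" otherwise.
2. After the prediction "nonzero", select $j$ if $|z_j|>\lambda(r)$. After the prediction "zero", select $j$ if $|z_j|>\lambda(p)$.
3. If the decision disagrees with the prediction, increase $r$ by one and update the weights of all sets containing $j$. Double them if $j$ was selected, and halve them otherwise.

The number of arithmetic operations is $O(p+M+\sum_k|G_k|)$, and $g$ need not be known. The weights are powers of two with polynomially many digits. Rounding $z$ and the thresholds to accuracy $p^{-2}$ changes the output with probability $O(1/p)$. The selector is therefore efficient.

### 2.4 Comparison to existing lower bounds

Baldassarre et al. (2016) proved that finding the best approximation of a given vector by $g$ overlapping groups is NP-hard. This does not bound the signal needed for selection. Indeed, the first row of Table 1 is attained without solving their problem.

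Zhang et al. (2014) and Gao and Aragam (2025) derived gaps for sparse regression from $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, using ill-conditioned designs. Choi et al. (2026) gave low-degree evidence of gaps in structured detection problems. Blanc et al. (2025) obtained sample-size gaps in PAC learning from NP-hardness by writing a witness into the labels, and our construction uses a witness in a related way. To our knowledge, the efficient thresholds in Table 1 are new.

## 3 Selection consistency under orthogonal design

For a list $G_1,\ldots,G_M$ and any set $S$ of features, define

$$D(S)=\min_A\Big\{|A|+\sum_{k\in A}|G_k\setminus S|+|S\setminus S(A)|\Big\}.$$

A union of $g$ groups has $D(S)\le g$. The other two terms allow zeros inside active groups and nonzero features outside them.

The first lemma is the mistake bound of Littlestone (1988, 1991). We include its short proof.

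**Lemma 1.** *If every decision in step 2 is correct for the support $S$, there are at most $3D(S)\log_2(2M)+1$ disagreements.*

Proof: Suppose that there are $a$ doubling steps and $b$ halving steps. The total weight starts at $M$ and stays positive. A doubling adds less than $M$ and a halving removes at least $M/2$, so $b\le2a+1$.

A weight is doubled only while it is below $M$, so every weight stays below $2M$. Let $A$ attain $D(S)$. The sum $\sum_{k\in A}\log_2w_k$ starts at zero and ends at no more than $|A|\log_2(2M)$. All but at most $|S\setminus S(A)|$ doubling steps raise it by at least one. Since $w_k$ is halved only at features of $G_k\setminus S$, the halving steps lower it by at most $\sum_{k\in A}|G_k\setminus S|$ in total. Hence $a\le D(S)\log_2(2M)$. ■

**Theorem 1.** *Let $\eta$ have support $S$, and put $R=3D(S)\log_2(2M)+2$. If*

$$\min_{j\in S}|\eta_j|\ge\lambda(p)+\lambda(R),$$

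*then the sequential selector satisfies $P(\hat S\ne S)\le2\alpha$. In particular, under (2) and with $\alpha=1/\log p$, it is consistent on all structures at every level $\rho>1+\sqrt\theta$.*

Proof: Consider the ideal run in which every decision is correct. Its predictions and its counter values $r_j\le\min(p,R)$ are deterministic. The actual run agrees with it up to the first wrong decision. It therefore suffices to sum, over $j$, the probability of a wrong decision at the threshold of the ideal run.

Such a decision requires $|\xi_j|$ to be at least the following value.

| | Prediction "zero" | Prediction "nonzero" |
|---|---|---|
| $j\notin S$ | $\lambda(p)$ | $\lambda(r_j)$ |
| $j\in S$ | $\lambda(R)\ge\lambda(r_j)$ | $\lambda(p)+\lambda(R)-\lambda(r_j)\ge\lambda(p)$ |

Use $P(|\xi_j|\ge x)\le e^{-x^2/2}$. Each correctly predicted feature contributes at most $\alpha/p$. Each wrongly predicted feature contributes at most $\alpha/\{r_j(1+\log p)\}$. The latter features have distinct counter values, and $\sum_{r\le p}1/r\le1+\log p$. The total is at most $2\alpha$.

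For the last claim, $D(S)\le g$ and $M\le p$ give $\lambda(p)+\lambda(R)\le(1+\sqrt\theta+o(1))\sqrt{2\log p}$. ■

Remarks:

(1) The proof uses only the marginal tails of $\xi$, so the noise may be arbitrarily correlated.

(2) On the event $\hat S=S$, least squares on $\hat S$ equals least squares on $S$. The refitted estimator thus has the oracle normal law up to total variation $2\alpha$.

With a single layer and $g$ well above $\sqrt p$, separation has a strong combinatorial consequence. Call a feature *private* if it belongs to only one group. The next lemma uses a peeling argument familiar from cover-free families (see Erdős et al., 1985).

**Lemma 2.** *In a $d$-separated single-layer structure with $g^2\ge4p$, all but at most $2p/g$ groups have at least $d$ private features.*

Proof: Start with $B$ empty. While some group has more than $g/2$ features outside $S(B)$, add it to $B$. At the end, $|B|<2p/g\le g/2$.

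Fix $k\notin B$. For each non-private feature in $G_k\setminus S(B)$, choose another group that contains it. Together with $B$, these groups form a collection $A$ with $k\notin A$ and $|A|<g$. Both $A$ and $A\cup\{k\}$ are admissible, and their unions differ exactly in the private features of $G_k$. By separation there are at least $d$ of these. ■

**Theorem 2.** *Under (2), there is an efficient selector that is consistent on $d$-separated single-layer structures at every level $\rho>1+\sqrt{\min(\theta,1-\theta)}$.*

Proof: Theorem 1 covers $\theta\le1/2$, so let $\theta>1/2$. Accept a group with at least $d$ private features if more than half of them satisfy $|z_j|>2$. Once $\mu\ge4$, each vote is wrong with probability less than $1/4$. By Hoeffding's inequality, all these groups are classified correctly with probability at least $1-pe^{-d/8}\to1$.

On this event, the union of the accepted groups is a deterministic set $S_1\subseteq S$. Add the union of the accepted groups to the list, and run the sequential selector. For the list enlarged by $S_1$, Lemma 2 gives $D(S)\le1+2p/g$. Theorem 1 and a union bound finish the proof. ■

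Without a limit on computation, separation is worth much more.

**Proposition 1.** *On $d$-separated structures, exhaustive search recovers the support with probability tending uniformly to one whenever $d\min(\mu,1)^4/\log p\to\infty$.*

Proof: We may take $\mu\le1$. Put $q(x)=P(|x+\xi_1|>1)$ and $\Delta=q(\mu)-q(0)$. The function $q$ is even, and for $x\ge0$,

$$q'(x)=\sqrt{2/\pi}\,e^{-(1+x^2)/2}\sinh x\ge0.$$

It follows that $\Delta\ge\mu^2/7$. Maximize over admissible $A'$ the score

$$\sum_{j\in S(A')}\big[1\{|z_j|>1\}-q(0)-\Delta/2\big].$$

Let $A$ be the true collection and suppose $|A\triangle A'|=i$. The score of $A'$ minus that of $A$ is a sum of at least $di$ independent terms, each with range of length one and mean at most $-\Delta/2$. It is nonnegative with probability at most $e^{-di\Delta^2/2}$. The error probability is thus at most $\sum_{i\ge1}(pe^{-d\Delta^2/2})^i\to0$. ■

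## 4 Lower bounds

We first show that a few zeros among many nonzero coefficients cannot be located from the data alone. We then write their locations into the group structure, in a form that exhaustive search can read and efficient selectors cannot.

### 4.1 Locating rare zeros

Consider $T$ blocks of $K=2^\ell$ features, called *probes*. Index them by $(t,u)$, where $1\le t\le T$ and $u=(u_0,\ldots,u_\ell)$ is a binary vector with $u_0=0$. Draw $v_1,\ldots,v_T$ independently and uniformly from $\{0,1\}^{\ell+1}$, and set

$$\eta_{tu}=\mu\,1\{u\ne v_t\}. \tag{3}$$

With probability $1/2$ a block has no zero. Otherwise it has one zero, at a uniform location.

**Lemma 3.** *Let $T=p^{a+o(1)}$ and $TK=p^{b+o(1)}$, with $0<a<b$. If $0<\rho<\sqrt a+\sqrt b$, the largest probability with which a rule based on $z$ recovers the set of zeros in (3) tends to zero.*

Proof: The blocks are independent, so the best rule takes the posterior mode in each block. The posterior odds of a zero at $u$ against no zero are $K^{-1}\exp(\mu^2/2-\mu z_{tu})$. A true zero at $u$ is therefore missed whenever $z_{tu}>x_p=\mu/2-(\log K)/\mu$. Now

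$$\frac{x_p}{\sqrt{2\log p}}\to\frac\rho2-\frac{b-a}{2\rho}.$$

This limit is strictly increasing in $\rho$ and equals $\sqrt a$ at $\rho=\sqrt a+\sqrt b$. Hence $1-\Phi(x_p)\ge p^{-a'}$ for some $a'<a$ and all large $p$. The success probability is at most $(1-p^{-a'}/2)^T\to0$. ■

This completes the first row of Table 1. Take as groups the nonempty sets $B_{t,i,c}=\{(t,u):u_i\ne c\}$, $c\in\{0,1\}$, and put all other features in one further group. The support in (3) is the union of the $T(\ell+1)$ sets $B_{t,i,v_{ti}}$. Choose $\ell=\lfloor\log_2(p/g)\rfloor$ and $T=\lfloor g/(\ell+1)\rfloor$, and apply Lemma 3 with $a=\theta$ and $b=1$.

### 4.2 Hiding a bit in a covering problem

Consider 3-CNF formulas with variables $x_1,\ldots,x_N$ and $2N$ clauses, where literals and clauses may repeat. For $b\in\{0,1\}$, let $\mathcal F_b$ be the set of such formulas that have exactly one satisfying assignment, in which $x_1=b$.

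We use the theorem of Valiant and Vazirani (1986). It gives a randomized polynomial-time map on 3-CNF formulas that preserves unsatisfiability and turns a satisfiable formula into a uniquely satisfiable one with inverse-polynomial probability. The next lemma combines it with a standard minimax argument (Lipton and Young, 1994; Impagliazzo, 1995).

**Lemma 4.** *Assume $\mathrm{NP}\not\subseteq\mathrm{P/poly}$ and fix $\omega>0$. For infinitely many $N$, there are distributions $\mathcal D_0$ on $\mathcal F_0$ and $\mathcal D_1$ on $\mathcal F_1$ such that every circuit $f$ of size at most $N^\omega$ satisfies $|E_{\mathcal D_1}f-E_{\mathcal D_0}f|\le N^{-\omega}$.*

Proof: Suppose that this fails for all large $N$. Consider the finite game in which one player picks $(\phi_0,\phi_1)\in\mathcal F_0\times\mathcal F_1$, the other picks a circuit $f$ of size at most $N^\omega+1$, and the payoff is $f(\phi_1)-f(\phi_0)$. The extra gate allows negation, so the value of the game is at least $N^{-\omega}$.

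By the minimax theorem, some random circuit has $Ef(\phi_1)-Ef(\phi_0)\ge N^{-\omega}$ for every pair. There are $2^{O(N\log N)}$ formulas. By Hoeffding's inequality, the average of some $O(N^{2\omega+2})$ sampled circuits is within $N^{-\omega}/3$ of $Ef(\phi)$ for all of them. Thresholding this average gives a polynomial-size circuit that computes $x_1$ on $\mathcal F_0\cup\mathcal F_1$.

Any uniquely satisfiable 3-CNF can be padded to the required shape by adding variables $x$ with clauses $x\vee x\vee x$ and by repeating clauses. Renaming variables then yields its whole satisfying assignment. Apply the Valiant–Vazirani map, check the assignment found, repeat, and fix the random bits. This gives polynomial-size circuits for satisfiability, a contradiction. ■

A cover of a set of elements is *exact* if it covers each element once.

**Lemma 5.** *From $\phi\in\mathcal F_b$ one can construct in polynomial time, without knowing $b$, a system of $16N$ sets on $15N$ elements with two marked sets $C_0,C_1$, such that:*

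*(a) every cover uses at least $3N$ sets, and exactly one cover uses $3N$;*

*(b) this cover is the only exact cover, and it contains $C_b$ but not $C_{1-b}$.*

Proof: Take one element for each variable, one for each clause $c$, and two elements $(c,r,0)$ and $(c,r,1)$ for each position $r\in\{1,2,3\}$ of each clause. The sets are of two kinds.

- For each variable $x$ and value $a\in\{0,1\}$, the set $C(x,a)$ contains the element $x$. For each position $(c,r)$ at which $x$ occurs, it also contains $(c,r,1-y)$, where $y$ is the truth value of that literal when $x=a$.
- For each clause $c$ and nonzero $y\in\{0,1\}^3$, the set $C(c,y)$ contains $c$ and the three elements $(c,r,y_r)$.

Each set contains exactly one of the $3N$ variable and clause elements. So every cover has at least $3N$ sets. A cover that has $3N$ sets, or is exact, takes one set for each variable and one for each clause.

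Such a choice hits the pair $(c,r,0),(c,r,1)$ twice in total. It covers both elements if and only if $y_r$ is the truth value of the literal, and it then covers each once. Thus covers of size $3N$ and exact covers coincide, and they correspond bijectively to satisfying assignments. Mark $C_a=C(x_1,a)$. ■

We call this system a *puzzle* and its exact cover the *solution*.

### 4.3 The hard structures

Put $\kappa=\theta$ for two layers and $\kappa=\min(\theta,1-\theta-\delta)$ for a single layer. Given $0<\rho<1+\sqrt\kappa$, fix $\varepsilon\in(0,\kappa/6)$ such that

$$\rho<\sqrt{1-6\varepsilon}+\sqrt{\kappa-6\varepsilon}, \tag{4}$$

and let

$$N=\lceil p^\varepsilon\rceil,\qquad T=\lceil p^{\kappa-6\varepsilon}\rceil,\qquad \ell=\lceil(1-\kappa)\log_2p\rceil,\qquad Q=T(\ell+1).$$

Take $Q$ formulas $\phi_{ti}\in\mathcal F_{v_{ti}}$, for $1\le t\le T$ and $0\le i\le\ell$, and build their puzzles on disjoint sets of elements. Each set of each puzzle becomes a *puzzle group*, which *covers* the elements of that set. There are $16NQ=p^{\kappa-5\varepsilon+o(1)}\le g$ puzzle groups.

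*Two layers.* Pathway $t$ contains the groups of puzzles $(t,0),\ldots,(t,\ell)$ and has budget $3N(\ell+1)$.

*Single layer.* Add $g-3NQ$ *filler* groups, each covering one new element of its own. Regard all groups as one pathway with budget $g$.

In both cases, add to the first pathway a group $G_0$ that covers no element. A *component* is a puzzle or a filler. The features are of four kinds.

- **Probes.** Probe $(t,u)$ belongs, for each $i$, to the marked group $C_{1-u_i}$ of puzzle $(t,i)$.
- **Links.** For each element $e$ and each puzzle group $k$ in the same pathway, there are $2d$ features labelled $(e,k)$. They belong to $k$ and to all groups that cover $e$.
- **Anchors.** Let $b_h$ be the number of probes and links that belong to some group of component $h$. For each element $e$ of $h$, there are $Nb_h$ features that belong to exactly the groups covering $e$.
- **Padding.** All remaining features form $G_0$.

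The links make the structure separated. The anchors will lead the posterior to the solutions.

A link $(e,k)$ meets exactly the components of $e$ and $k$, and a probe meets exactly the puzzles of its block. So the numbers $b_h$, and the labelling of all features, do not depend on the formulas. Also $b_h\ge2dN$.

Let $A^*$ consist of the solutions of all puzzles together with all fillers. Let $S_v$ consist of all links, all anchors, and the probes $(t,u)$ with $u\ne v_t$. An *instance* is this structure together with $\eta=\mu1_{S_v}$.

**Lemma 6.** *For large $p$, the construction has at most $p$ groups and at most $p^{1-\varepsilon}$ features outside $G_0$. The collection $A^*$ is admissible, $S(A^*)=S_v$, and the structure is $d$-separated.*

Proof: There are at most $2g+1$ groups, and there are $p^{1-6\varepsilon+o(1)}$ probes. The number of links is

$$480\,dTN^2(\ell+1)^2=p^{\delta+\kappa-4\varepsilon+o(1)}$$

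with two layers, and at most

$$2d\cdot2g\cdot16NQ=p^{\delta+\theta+\kappa-5\varepsilon+o(1)}$$

with one. By the choice of $\kappa$, both are at most $p^{1-4\varepsilon+o(1)}$. A probe or link meets at most $\ell+1$ components, so the number of anchors is at most $15N^2\sum_hb_h\le p^{1-2\varepsilon+o(1)}$. This proves the counts.

The collection $A^*$ uses each budget exactly. It covers every element, so $S(A^*)$ contains all links and anchors. Probe $(t,u)$ lies in $S(A^*)$ if and only if $v_{ti}=1-u_i$ for some $i$. Hence $S(A^*)=S_v$.

Different pathways share neither groups nor features, so it suffices to prove separation within one pathway. Restrict all collections to that pathway. By Lemma 5(a), $A^*$ is the only collection within the budget that covers every element.

Let $A$ and $A'$ be admissible with $A'\ne A^*$, and choose an element $e$ that $A'$ does not cover. Consider $k\in A\setminus A'$. If $k$ is a puzzle group, the $2d$ links $(e,k)$ lie in $S(A)\setminus S(A')$. If $k$ is a filler or $G_0$, it has at least $2d$ private features, which lie in the same difference. These sets of features are disjoint for different $k$, so

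$$|S(A)\setminus S(A')|\ge2d\,|A\setminus A'|. \tag{5}$$

If $A\ne A^*$ as well, apply (5) in both directions. If $A=A^*$, then $|A'|\le|A|$, so $|A\setminus A'|\ge|A\triangle A'|/2$ and (5) alone suffices. ■

### 4.4 Failure of efficient selectors

**Theorem 3.** *Assume (2) and $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. Let $\kappa=\theta$ for two layers and $\kappa=\min(\theta,1-\theta-\delta)$ for a single layer, and let $0<\rho<1+\sqrt\kappa$. For every efficient selector, there is a sequence of instances from Section 4.3, with $p\to\infty$, along which $P(\hat S=S_v)\to0$. In particular, no efficient selector is consistent at level $\rho$ on $d$-separated structures.*

Proof: Draw the bits $v_{ti}$ independently and uniformly, and let $z=\mu1_{S_v}+\xi$.

Condition on $v$, $\xi$ and the random bits of the selector. As a function of the $Q$ formulas, the indicator of $\{\hat S=S_v\}$ is computed by a circuit that builds the structure, runs the selector on the fixed digits of $z$, and compares the output with the fixed set $S_v$. Its size is at most $p^c$ for a constant $c\ge2$. Apply Lemma 4 with $\omega=c/\varepsilon$. Since $\lceil p^\varepsilon\rceil$ takes every large integer value, we obtain $\mathcal D_0$ and $\mathcal D_1$ for infinitely many $p$.

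We compare two experiments by the hybrid argument of Goldwasser and Micali (1984). In the first, the formulas are drawn independently with $\phi_{ti}\sim\mathcal D_{v_{ti}}$. In the second, they are all drawn from $\mathcal D_0$, while $z$ and the target $S_v$ are unchanged.

Replace the formulas one at a time, conditioning on the others. By Lemma 4, each replacement changes the probability of $\{\hat S=S_v\}$ by at most $N^{-\omega}\le p^{-2}$. The two experiments therefore differ by at most $Q/p^2\le1/p$.

In the second experiment, the structure and all coordinates of $z$ other than the probes are independent of $v$ and of the probes. By (4) and Lemma 3, with $a=\kappa-6\varepsilon$ and $b=1-6\varepsilon$, the success probability tends to zero. The same then holds in the first experiment. That experiment is a mixture of valid instances, and one of them has success probability no larger than the average. ■

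Together with Section 3, this proves the remaining entries of Table 1.

Remark: The complexity assumption cannot be weakened. The search in Proposition 1 is an NP optimization problem. If $\mathrm{NP}\subseteq\mathrm{P/poly}$, it is efficient, and the entries marked † become zero.

## 5 Application to the posterior median

The calculations of Zhu et al. (2019) use the marginal prior of one coefficient at a time. The exact posterior also pools information across features that share an indicator. On our instances, this pooling solves every puzzle. The reason is the additive effect in (1): covering a feature twice inflates its variance, so the likelihood prefers exact covers.

**Theorem 4.** *Assume (2). Use the SOG prior on the single-layer instances of Section 4.3 and the MOG prior on the two-layer instances. Let $\pi^{(0)}=1$, let $\pi^{(1)},\pi^{(2)}\in(0,1)$ be fixed, and let $\mu^2\le\tau\le e^{\mu^2/2}$. With probability tending to one uniformly over the instances, the posterior probability of $A^*$ is at least $1-e^{-N}$ and the coordinatewise posterior median has support $S_v$.*

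Proof: Let $C$ denote constants that do not depend on $p$ or on the instance. Every element has at least $N^2$ anchors, and $|G_0|\ge p/2$. By Gaussian and chi-square tail bounds and the bounded density of $z_j$, the following hold together with probability tending to one:

- for every element, the mean $q$ of $z_j^2$ over its anchors lies in $[\mu^2,\mu^2+2]$;
- the mean of $z_j^2$ over $G_0$ is at most $2$;
- $p^{-2}\le|z_j|\le C\sqrt{\log p}$ for every $j$.

We work on this event, with $p$ large.

If an element is covered $\nu$ times, its log likelihood per anchor is, up to a constant,

$$\psi(\nu)=-\frac12\Big\{\log(1+\nu\tau)+\frac q{1+\nu\tau}\Big\}.$$

First,

$$2\{\psi(1)-\psi(0)\}=\frac{q\tau}{1+\tau}-\log(1+\tau)\ge\frac{\mu^2}2-2.$$

For $\nu\ge2$, put $x=(1+\nu\tau)/(1+\tau)\ge2-o(1)$. Since $q/(1+\tau)\le1+o(1)$,

$$2\{\psi(1)-\psi(\nu)\}=\log x-\frac q{1+\tau}\Big(1-\frac1x\Big)\ge\log2-\frac12-o(1).$$

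Thus $\psi(1)-\psi(\nu)\ge1/20$ for every $\nu\ne1$.

Now compare any collection $A$, admissible or not, with $A^*$. Suppose that they differ on component $h$. By Lemma 5(b), or directly for a filler, some element of $h$ is not covered exactly once. The anchors of $h$ therefore lower the log likelihood by at least $Nb_h/20$.

The gains are much smaller. Changing the multiplicity of one feature alters its log likelihood by at most $\{\log(1+p\tau)+z_j^2\}/2\le C\log p$. The probes and links of $h$ thus gain at most $Cb_h\log p$. The log prior gains at most $CN\log p$ for each changed component. For SOG, this holds because a component has at most $16N$ groups. For MOG, it holds because pathways are independent and every configuration of a pathway has prior probability at least $e^{-CN\log p}$.

Since $b_h\ge N$, each changed component contributes at most

$$b_h(C\log p-N/20)\le-N^2/40$$

to the log posterior ratio. Activating $G_0$ contributes at most

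$$-\tfrac12|G_0|\{\log(1+\tau)-2\}+CN\log p\le-N^2/40.$$

Counting $G_0$ as a component, there are at most $p$ components, each with at most $2^{16N}$ configurations. Hence

$$\sum_{A\ne A^*}\frac{P(A\mid z)}{P(A^*\mid z)}\le\big(1+2^{16N}e^{-N^2/40}\big)^p-1\le e^{-N}.$$

For $j\notin S_v$, the posterior mass at $\eta_j=0$ exceeds $1/2$, so the median is zero. For $j\in S_v$, the law of $\eta_j$ given $z$ and $A^*$ is $N(\zeta z_j,\zeta)$, where $\zeta=\nu_j(A^*)\tau/\{1+\nu_j(A^*)\tau\}\ge1/2$. Therefore

$$P(\eta_jz_j>0\mid z)\ge(1-e^{-N})\,\Phi(p^{-2}/\sqrt2)>1/2,$$

and the median is nonzero. ■

**Corollary 1.** *Assume $\mathrm{NP}\not\subseteq\mathrm{P/poly}$ and the conditions of Theorem 4, and fix $c>0$. No efficient algorithm can do either of the following on all instances for all large $p$:*

*(a) return the support of the posterior median with probability at least $c$;*

*(b) return a random collection whose law given $z$ is within expected total variation $1-c$ of the posterior law of $A$.*

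Proof: By Theorem 4, either algorithm would yield $S_v$ with probability at least $c-o(1)$. This contradicts Theorem 3. ■

Zhu et al. suggest that a continuous spike might ease the slow mixing of their sampler. Theorem 3 applies to all efficient selectors. Below its threshold, no change of prior or sampler can give both polynomial running time and consistency on all separated structures.

## 6 Conclusions

We have determined how far selection consistency for unions of overlapping groups can be extended in polynomial time under orthogonal design. Firstly, arbitrary overlap costs nothing in the leading constant: a union of $g$ groups is no harder to recover than $g$ single features. Secondly, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, the same constant is optimal for efficient selectors on separated two-layer structures, where the statistical threshold is zero. Thirdly, under the same assumption and for margins $d=p^{o(1)}$, the single-layer threshold peaks at $g=\sqrt p$ and then decreases.

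The results have several limits. The hard structures are built for the purpose and say nothing about a particular pathway database. Theorem 4 concerns those structures only, with groups that enter whole and with fixed hyperparameters. For a single layer with $\delta>0$ and $2\theta+\delta>1$, our upper and lower bounds do not meet.

The lower bound also uses active collections that exhaust their budgets. If one assumes in addition that every inactive group has at least $d$ null features, then discarding each group that contains some $|z_j|\le1$ is consistent for every $\rho>1$. We have not determined the threshold under that stronger condition.

## References

Baldassarre, L., N. Bhan, V. Cevher, A. Kyrillidis, and S. Satpathi (2016). Group-sparse model selection: Hardness and relaxations. *IEEE Transactions on Information Theory 62*(11), 6508–6534.

Blanc, G., C. Koch, C. Strassle, and L.-Y. Tan (2025). Computational-statistical tradeoffs from NP-hardness. arXiv:2507.13222.

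Butucea, C., E. Mammen, M. Ndaoud, and A. B. Tsybakov (2023). Variable selection, monotone likelihood ratio and group sparsity. *Annals of Statistics 51*(1), 312–333.

Butucea, C., M. Ndaoud, N. A. Stepanova, and A. B. Tsybakov (2018). Variable selection with Hamming loss. *Annals of Statistics 46*(5), 1837–1875.

Choi, I., P. Patil, and A. Rinaldo (2026). On statistical-computational gaps in graph combinatorial testing problems. arXiv:2610.41995.

Erdős, P., P. Frankl, and Z. Füredi (1985). Families of finite sets in which no set is covered by the union of $r$ others. *Israel Journal of Mathematics 51*, 79–89.

Gao, M. and B. Aragam (2025). Optimality and computational barriers in variable selection under dependence. arXiv:2510.03990.

Goldwasser, S. and S. Micali (1984). Probabilistic encryption. *Journal of Computer and System Sciences 28*(2), 270–299.

Impagliazzo, R. (1995). Hard-core distributions for somewhat hard problems. In *Proceedings of the 36th Symposium on Foundations of Computer Science*, pp. 538–545.

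Jain, P., N. Rao, and I. Dhillon (2016). Structured sparse regression via greedy hard-thresholding. arXiv:1602.06042.

Kautz, W. and R. Singleton (1964). Nonrandom binary superimposed codes. *IEEE Transactions on Information Theory 10*(4), 363–377.

Lipton, R. J. and N. E. Young (1994). Simple strategies for large zero-sum games with applications to complexity theory. In *Proceedings of the 26th Symposium on Theory of Computing*, pp. 734–740.

Littlestone, N. (1988). Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning 2*, 285–318.

Littlestone, N. (1991). Redundant noisy attributes, attribute errors, and linear-threshold learning using Winnow. In *Proceedings of the 4th Workshop on Computational Learning Theory*, pp. 147–156.

Liu, S., Z. Li, Y. Zhang, and J. Yin (2025). Exact recovery in the double sparse model: Sufficient and necessary signal conditions. arXiv:2501.04551.

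Obozinski, G., L. Jacob, and J.-P. Vert (2011). Group lasso with overlaps: The latent group lasso approach. arXiv:1110.0413.

Valiant, L. G. and V. V. Vazirani (1986). NP is as easy as detecting unique solutions. *Theoretical Computer Science 47*, 85–93.

Xu, X. and M. Ghosh (2015). Bayesian variable selection and estimation for group lasso. *Bayesian Analysis 10*(4), 909–936.

Zhang, Y., M. J. Wainwright, and M. I. Jordan (2014). Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. In *Proceedings of the 27th Conference on Learning Theory*, pp. 921–948.

Zhu, L., Z. Huo, T. Ma, S. Oesterreich, and G. C. Tseng (2019). Bayesian indicator variable selection to incorporate hierarchical overlapping group structure in multi-omics applications. *Annals of Applied Statistics 13*(4), 2611–2636. Theorem numbers refer to the preprint *Bayesian indicator variable selection model to incorporate multi-layer overlapping group structure in multi-omics applications*.
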